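\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Scalable Exact Regulated Output Synchronization of Discrete-Time Multi-Agent Systems With Unknown Frequencies: A Scale Fragility of Adaptation and Its Removal by One Scalar Message}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies scalable exact regulated output synchronization of discrete-time multi-agent systems in which each agent has its own unknown disturbance frequencies and measures only relative outputs. First, smooth time-invariant adaptation without communication is shown to be scale fragile. If such a protocol lets one single-output agent lock exponentially onto a sinusoid whose frequency and amplitude range over intervals, however short, with a steady state that depends smoothly on the sinusoid, then the locked motion is unstable on some directed network. Second, one scalar message per agent removes this obstruction for heterogeneous agents that are detectable, right-invertible, at most weakly unstable and free of zeros on the unit circle. A smooth time-invariant protocol then gives local exponential synchronization on every fixed graph rooted at the reference, provided that each agent's frequencies are distinct, excited, nonresonant and known in number. Third, for the same agents and graphs and with a common clock, a protocol of fixed order with one scalar message gives global exponential synchronization for unknown exosystems with eigenvalues on the unit circle and a known bound on the orders.
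\end{abstract}

\section{Introduction}

Synchronization protocols for multi-agent systems (MAS) are usually tuned to the network on which they run. Gains that stabilize a small network may destabilize a large one, a phenomenon known as \emph{scale fragility} \cite{studli,tegling}. Scale-free design \cite{liu-book} avoids it by using the agent models alone.

Disturbances can be attenuated in a scale-free way; see \cite{stoorvogel} for recent adaptive designs in continuous time. Rejecting them exactly calls for an internal model \cite{francis}. Liu, Zhang, Saberi and Stoorvogel \cite{source} obtained scalable exact synchronization in discrete time when the frequencies of the disturbances and of the reference are known. Their protocols exchange a vector of controller states, and their heterogeneous agents are introspective, that is, they measure part of their own state. Heterogeneous non-introspective agents are treated in continuous time in \cite{grip}, and uncertain discrete-time agents in \cite{gul}. Both papers use a known exosystem and graph-dependent gains.

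For a single plant, unknown frequencies are well understood: the internal model is tuned on line \cite{bodson,serrani,brown}, and global exponential regulation is possible in discrete time \cite{marino}. For networks, the model of a common exosystem can be passed on from agents that know it \cite{cai,huang}, or it can be learned in continuous time with the help of high gain \cite{su}. These approaches do not cover a discrete-time network in which every agent has frequencies that nobody knows. The number of frequencies then grows with the network, and a relative measurement does not show to whom a frequency belongs.

In this paper, we ask whether the known frequencies of \cite{source} can be dispensed with. There are three results.
\begin{itemize}
\item Theorem \ref{thm1} shows that single-plant adaptation does not scale. Consider any smooth time-invariant protocol without communication, of any order, that has a smooth family of exponentially stable zero-error steady states for one single-output agent and one unknown sinusoid. Then there is a directed ring, with at most one extra edge, on which such a steady state is unstable.
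\item Theorem \ref{thm2} shows that one scalar message restores local exponential stability on all rooted graphs, for agents satisfying Assumption \ref{ass1} and a known number of distinct, excited, nonresonant frequencies. The message converges to a constant, the expected time for a random walk from the agent to reach the reference. In the setting of Theorem \ref{thm1}, the smallest message dimension for these agents is therefore exactly one.
\item Theorem \ref{thm3} gives global exponential convergence for the same agents, with one scalar message and a common clock. The exosystems may have any Jordan structure on the unit circle, and only a bound on the orders is needed. The agents may be heterogeneous, non-introspective and non-minimum-phase.
\end{itemize}

The intuition for Theorem \ref{thm1} is classical. A frequency error is a phase ramp, and a linear time-invariant loop that tracks ramps has gain above one at some frequency. This fact underlies string instability \cite{seiler} and the instability of double integrators on rings \cite{studli,tegling}. It does not apply directly here, because an adaptive protocol has a time-varying linearization, tracks only one of the two ramps $k\cos\theta k$ and $k\sin\theta k$ up to a phase shift, and can signal through harmonics. Lemma \ref{lem-key} supplies the missing argument.

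The designs use several known ideas. These are the weight vector $(I-D)^{-1}\mathbf 1$ from Lyapunov analysis on digraphs \cite{zhang-lewis}, the fact that weakly unstable plants admit a complementary sensitivity with norm close to one (compare \cite{fu}), frequency updates from the phase of an internal model \cite{brown}, Jacobi iteration, and Prony's method. To our knowledge, the three theorems are new.

\subsection*{Notations}

A matrix is Schur if its eigenvalues lie in the open unit disc. The conjugate transpose of a vector $Z$ is $Z^*$, and $\ii^2=-1$. The backward shift is $(\lambda v)(k)=v(k-1)$. Transfer matrices are written in $\lambda=1/z$ and are called stable if they have no pole in $|\lambda|\le1$. For a polynomial with time-varying coefficients, $q(\lambda)v$ at time $k$ means $\sum_jq_j(k)v(k-j)$; products of polynomials are formed before they are applied. The letter $K$ denotes constants that may change from line to line.

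A solution is \emph{locally exponentially stable} if there are $K$ and $\mu<1$ such that every solution with the same exogenous signals, starting at a sufficiently small distance $d$ from it, stays within $Kd\mu^k$ of it.

A graph has agents $1,\dots,N$ and a reference node $0$. The edge from $j$ to an agent $i\ne j$ has weight $d_{ij}\ge0$, and $d_{ii}:=1-\sum_{j\ne i}d_{ij}\ge0$, where the sum includes $j=0$. Let $D=[d_{ij}]_{i,j=1}^N$. We write $(De)_i=\sum_{j=1}^Nd_{ij}e_j$, also for vector-valued $e_j$. The local normalization by an in-degree bound in \cite{source} produces weights of this kind.

\begin{definition}
$\mathbb G^N$ is the set of such graphs in which every agent can be reached from node $0$ along edges of positive weight.
\end{definition}

For these graphs $D$ is Schur. We define the \emph{hitting times}
\begin{equation}\label{hit}
h=(I-D)^{-1}\mathbf 1,\qquad \bar h=\max_ih_i .
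\end{equation}
Then $h_i\ge1$ and $(Dh)_i=h_i-1$, so that $D^t\mathbf 1\le(1-1/\bar h)^th$ entrywise.

\section{Scalable synchronization with unknown frequencies by smooth time-invariant protocols}

\subsection{Problem formulation}

Consider the agents and the reference
\begin{equation}\label{agent}
\begin{aligned}
x_i(k+1)&=A_ix_i(k)+B_iu_i(k)+E_i\omega_i(k), & \omega_i(k+1)&=S_i\omega_i(k),\\
y_i(k)&=C_ix_i(k)+G_i\omega_i(k), & x_r(k+1)&=A_rx_r(k),
\end{aligned}
\end{equation}
with $y_i\in\R^p$ and $y_0=C_rx_r$. Let $e_i=y_i-y_0$ and $\bar\omega_i=(\omega_i,x_r)$. If the reference is zero, $x_r$ is omitted. Agent $i$ may send a message $\eta_i$, and it receives only
\begin{equation}\label{zeta}
\zeta_i=\sum_{j=0}^Nd_{ij}(y_i-y_j)=e_i-(De)_i,\qquad
\hat\zeta_i=\sum_{j=0}^Nd_{ij}(\eta_i-\eta_j)=\eta_i-(D\eta)_i,
\end{equation}
where $\eta_0=0$. In this section a protocol has the form
\begin{equation}\label{prot}
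x_{i,c}(k+1)=\Phi_i(x_{i,c},\zeta_i,\hat\zeta_i),\qquad
u_i=\Gamma_i(x_{i,c},\zeta_i,\hat\zeta_i),\qquad \eta_i=\Psi_i(x_{i,c}),
\end{equation}
with $C^2$ maps on open subsets of Euclidean spaces. It is \emph{non-collaborative} if there is no message. Identical agents use identical protocols.

Throughout this section, $S_i$ and $A_r$ are block diagonal with $2\times2$ rotation blocks. Let $\theta_i\in(0,\pi)^{J_i}$ collect the angles of $\diag(S_i,A_r)$. We call the data $(\theta_i,\bar\omega_i(0))$ \emph{regular} if the angles are distinct, no $\ee^{\ii\theta_{ij}}$ is an eigenvalue of $A_i$, and each frequency $\theta_{ij}$ occurs with nonzero amplitude in $e_i$ when $u_i=0$.

The first problem asks that agents which have locked onto their disturbances can be connected through any graph without losing stability.

\begin{problem}\label{prob1}
For each agent, let an open set of regular data be given that is invariant under the exosystem. Find protocols \eqref{prot} that do not depend on the data, and $C^1$ maps $\Pi_i$ from the data to the state $(x_i,x_{i,c})$, all independent of $N$ and the graph, such that:
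\begin{enumerate}
\item[(i)] $\Pi_i(\theta_i,\bar\omega_i(k))$ is a closed-loop solution when the agent is alone, meaning $N=1$ and $d_{10}=1/2$;
\item[(ii)] for any $N$, any graph in $\mathbb G^N$ and any data in the given sets, the solution starting from the states $\Pi_i(\theta_i,\bar\omega_i(0))$ has $e_i\equiv0$ for all $i$ and is locally exponentially stable.
\end{enumerate}
\end{problem}

\subsection{Scale fragility of non-collaborative protocols}

Take identical agents $(A,B,C,E,G)$ with $p=1$, a zero reference and one sinusoidal disturbance each. Identify $\R^2$ with $\C$, so that $\omega(k+1)=\ee^{\ii\theta}\omega(k)$, $E\omega=\re(E_0\omega)$ and $G\omega=\re(G_0\omega)$. Let $\Theta\subset(0,\pi)$ be a nonempty open interval on which $\ee^{\ii\theta}I-A$ is invertible and
\[
H(\theta)=C(\ee^{\ii\theta}I-A)^{-1}E_0+G_0\ne0 .
\]
Let $\Omega=\{\omega:r_1<|\omega|<r_2\}$ with $0\le r_1<r_2$. Then $\Theta\times\Omega$ consists of regular data. Nothing else is assumed about the agent.

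The main tool is the following lemma, proved in Appendix \ref{app-key}.

\begin{lemma}\label{lem-key}
Let $R\in\C^{P\times P}$ have distinct eigenvalues and satisfy $R^P=I$. Let $\varphi_+,\varphi_-$ be eigenvectors of $R$ for two different eigenvalues. Let $T(s)=\ee^{-s}F(\ee^{-s})$, where the $P\times P$ matrix function $F$ is analytic near the closed unit disc. Suppose that
\begin{equation}\label{interp}
T(0)\varphi_\pm=\varphi_\pm,\qquad T'(0)\varphi_0=0
\end{equation}
for some nonzero $\varphi_0$ in the span of $\varphi_+$ and $\varphi_-$. Then, for some imaginary $s$, some finite product of the matrices $R^aT(s)R^{-a}$, $a\in\mathbb Z$, has spectral radius greater than one.
\end{lemma}

\begin{theorem}\label{thm1}
In the above setting, suppose that a non-collaborative protocol \eqref{prot} and a $C^1$ map $\Pi$ on $\Theta\times\Omega$ have the following property: when the agent is alone, $\Pi(\theta,\omega(k))$ is a locally exponentially stable solution with $y\equiv0$, for all $(\theta,\omega(0))\in\Theta\times\Omega$.

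Then, for every $\theta\in\Theta$ with $\theta/2\pi$ rational, there are $N$, a graph in $\mathbb G^N$ with all $d_{ii}=1/2$, and $\omega_1(0),\dots,\omega_N(0)\in\Omega$ for which the synchronized solution $(\Pi(\theta,\omega_i(k)))_{i=1}^N$ is Lyapunov unstable. In particular, Problem \ref{prob1} has no non-collaborative solution.
\end{theorem}

\begin{proof}[The proof of Theorem \ref{thm1}]
If $d_{ii}=1/2$, then $\zeta_i=(y_i-\bar y_i)/2$ with $\bar y_i=2\sum_{j\ne i}d_{ij}y_j$. We regard an agent with its protocol as a system with input $\bar y$ and output $y$. An agent that is alone has $\bar y=0$. Since the steady states have zero output, together they form a solution of any such network.

Fix $\theta$ as in the statement and $\omega_0\in\Omega$. Let $P$ be the period of $\omega(k)=\ee^{\ii\theta k}\omega_0$. The linearization along $\Pi(\theta,\omega(k))$ is $P$-periodic, strictly causal and exponentially stable. On sequences indexed by $\mathbb Z$, its input-output map is
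\[
(\mathcal T\bar y)(k)=\sum_{t\ge1}\kappa_t(k)\bar y(k-t),\qquad |\kappa_t(k)|\le K\mu^t,\quad\mu<1,
\]
with $P$-periodic $\kappa_t$. Identify the $P$-periodic sequences with $\C^P$, and let $R$ be the forward shift on this space. For periodic $\varphi$ we have
\begin{equation}\label{Tdef}
\mathcal T(\ee^{sk}\varphi)=\ee^{sk}T(s)\varphi,\qquad T(s)=\sum_{t\ge1}\ee^{-st}\diag(\kappa_t)R^{-t}.
\end{equation}
An agent with $\omega(0)=\ee^{\ii\theta a}\omega_0$ has the matrix $R^aT(s)R^{-a}$.

Next, we verify \eqref{interp}. Let $x^f(\theta,\omega)=\re((\ee^{\ii\theta}I-A)^{-1}E_0\omega)$ be the forced response for $u=0$. For other data $(\tilde\theta,\tilde\omega_0)$, put $\tilde\omega(k)=\ee^{\ii\tilde\theta k}\tilde\omega_0$. The sequence
\[
\Pi(\tilde\theta,\tilde\omega(k))+\bigl(x^f(\theta,\omega(k))-x^f(\tilde\theta,\tilde\omega(k)),\,0\bigr)
\]
solves the equations of the agent with the true disturbance $\omega$, with
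\[
\bar y(k)=y(k)=\re\bigl(H(\theta)\omega(k)-H(\tilde\theta)\tilde\omega(k)\bigr).
\]
Indeed, $\zeta=0$, so the protocol evolves as in the steady state for $(\tilde\theta,\tilde\omega_0)$, and the plant equation holds by superposition.

Differentiate with respect to $\tilde\omega_0$ and $\tilde\theta$ at $(\theta,\omega_0)$. This gives solutions of the linearization of at most linear growth on $\mathbb Z$, so their inputs and outputs are related by $\mathcal T$. Since $H(\theta)\ne0$, the derivatives in $\tilde\omega_0$ show that $\mathcal T$ fixes $\varphi_\pm(k)=\ee^{\pm\ii\theta k}$. The derivative in $\tilde\theta$ then shows that $\mathcal T$ fixes $k\varphi_0(k)$, where $\varphi_0(k)=\re(\ii H(\theta)\omega_0\ee^{\ii\theta k})$. Differentiating \eqref{Tdef} at $s=0$ gives $\mathcal T(k\varphi_0)=k\varphi_0+T'(0)\varphi_0$. Hence \eqref{interp} holds.

By Lemma \ref{lem-key} and continuity, there are $s$ with $\re s>0$ and a product $W$ of matrices $R^aT(s)R^{-a}$ such that $W\varphi=\xi\varphi$ with $\varphi\ne0$ and $|\xi|>1$. There exist integers $2\le n_1<n_2$ and $b_1,b_2\ge0$ with
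\begin{equation}\label{taps}
b_1\xi^{n_1}+b_2\xi^{n_2}=1,\qquad b_1+b_2<1 .
\end{equation}
This is clear if some power of $\xi$ is positive. Otherwise, choose two powers of modulus greater than $2$ with arguments in $(0,\pi/3)$ and $(-\pi/3,0)$. The segment between them crosses the real axis to the right of $1$, which gives \eqref{taps}.

The product $W$ is realized by a chain of agents, each listening to its predecessor with weight $1/2$. Connect $n_2$ copies of this chain in series. Let the first agent listen to the ends of copies $n_1$ and $n_2$ with weights $b_1/2$ and $b_2/2$, and to node $0$ with weight $(1-b_1-b_2)/2$. This graph is in $\mathbb G^N$.

By \eqref{taps}, the linearized network has a solution with $\bar y_1=\ee^{sk}\varphi$, whose state is $\ee^{sk}$ times a nonzero periodic sequence. Its monodromy matrix thus has the eigenvalue $\ee^{sP}$ outside the unit circle. Lyapunov's first method, applied to the period map, proves instability.
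\end{proof}

\begin{remark}
Theorem \ref{thm1} concerns steady states that are exponentially stable for one agent. It does not rule out slower convergence, time-varying protocols, or protocols that leave an unstable steady state and later settle at a different one.
\end{remark}

\subsection{Protocol design with one scalar message}\label{design}

We return to heterogeneous agents and arbitrary $p$.

\begin{assumption}\label{ass1}
For every agent:
\begin{enumerate}
\item[A1.1] The eigenvalues of $A_i\in\R^{n_i\times n_i}$ lie in the closed unit disc.
\item[A1.2] $(C_i,A_i)$ is detectable.
\item[A1.3] $\rank\begin{pmatrix}zI-A_i&-B_i\\C_i&0\end{pmatrix}=n_i+p$ whenever $|z|=1$.
\end{enumerate}
\end{assumption}

Condition A1.3 is the usual rank condition of output regulation, imposed at all frequencies because none is known. Zeros outside the unit circle are allowed. The design has three steps, and the index $i$ is dropped when one agent is discussed.

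\medskip\noindent\textbf{Step 1: Designing a decoupling pre-compensator}

Let $\alpha(\lambda)=\prod(1-z\lambda)$, where $z$ runs through the eigenvalues of $A$ on the unit circle, with multiplicity. The next lemma is proved in Appendix \ref{app-pre}.

\begin{lemma}\label{lem-pre}
Under Assumption \ref{ass1}, there are a real polynomial $\beta$, with $\beta(0)=0$ and all zeros in $|\lambda|<1$, and a linear pre-compensator with input $v\in\R^p$, both depending only on $(C,A,B)$, with the following properties. The cascade $(\bar C,\bar A,\bar B)$ has transfer matrix $(\beta/\alpha)I_p$, and its Rosenbrock matrix is invertible on the unit circle. The polynomial $\det(I-\lambda\bar A)/\alpha^p$ has no zero in $|\lambda|\le1$. The sequence $\alpha(\lambda)\bar A^k$ contains only the Schur modes of $\bar A$.
\end{lemma}

The regulator equations of the cascade therefore have a unique solution. Thus there are a state trajectory and an input $v^\circ$, both linear in $\bar\omega(k)$, that give $e\equiv0$. Let $\tilde x$ be the deviation of the cascade state from this trajectory, and let $\tilde v=v-v^\circ$. Then
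\begin{equation}\label{err}
\tilde x(k+1)=\bar A\tilde x(k)+\bar B\tilde v(k),\qquad e(k)=\bar C\tilde x(k).
\end{equation}
Moreover, $q(\lambda)v^\circ=0$, where $q$ is the reversed minimal polynomial of $\diag(S,A_r)$, so that $q(0)=1$. These facts hold for all exosystems with eigenvalues on the unit circle.

\medskip\noindent\textbf{Step 2: Designing internal model controllers with gain close to one}

For $\nu\ge1$, let $\mathscr P_\nu$ be the compact set of real polynomials of degree $\nu$ with constant term $1$ and all zeros on the unit circle. Given $\hat q\in\mathscr P_\nu$ and $\eps\in(0,1]$, put $f=\alpha\hat q$ and $\rho=1-c\eps$, with $c$ fixed in Lemma \ref{lem-gain}. Since $f$ and $\beta$ are coprime, there are unique polynomials $g,m$ with
\begin{equation}\label{dioph}
f(\lambda)g(\lambda)+\beta(\lambda)m(\lambda)=f(\rho^2\lambda),\qquad\deg g<\deg\beta .
\end{equation}
They depend smoothly on $\rho$ and on the coefficients of $\hat q$, and $g(0)=1$. The controller is the recursion
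\begin{equation}\label{ctrl}
\eps\,\hat q(\lambda)g(\lambda)v=-(1+\eps)\,m(\lambda)\zeta .
\end{equation}
Its state is a fixed, sufficiently large number of past values of $v$ and $\zeta$. Even when $\hat q$ and $\eps$ vary in time, it is equivalent to
\begin{equation}\label{ctrl-err}
\eps\,\hat qg\,\tilde v=-(1+\eps)\,m\,\zeta-\eps\,g\hat q\,v^\circ .
\end{equation}
The \emph{error state} $\chi_i$ consists of $\tilde x_i$ and the stored values of $\tilde v_i$ and $\zeta_i$.

Freeze the parameters, omit the last term of \eqref{ctrl-err}, and write $\zeta=e-\bar e$ with $\bar e_i=(De)_i$. Then \eqref{err} and \eqref{ctrl-err} form a linear system from $\bar e$ to $e$. Its transfer matrix is $T_cI_p$, where
\[
T_c=(1+\eps)\beta m/\Delta,\qquad\Delta=\eps fg+(1+\eps)\beta m .
\]
Its reversed characteristic polynomial is a constant multiple of $\Delta^p\det(I-\lambda\bar A)/\alpha^p$.

\begin{lemma}\label{lem-gain}
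There is $c\in(0,1/2]$, depending only on $\alpha,\beta,\nu$, such that $\Delta(\lambda)\ne0$ and $|T_c(\lambda)|\le1+\eps$ for all $|\lambda|\le1/\rho$, $\hat q\in\mathscr P_\nu$ and $\eps\in(0,1]$.
\end{lemma}

\begin{proof}
Let $\sigma(\lambda)=f(\lambda)g(\lambda)/f(\rho^2\lambda)$. For $|z|=1$, the function $(1-z\lambda)/(1-\rho^2z\lambda)$ is analytic on $|\lambda|\le1/\rho$ and has modulus $1/\rho$ on the boundary. Since $g=1$ when $\rho=1$, smoothness and compactness give $|g(\lambda)-1|\le K(1-\rho)$ for $|\lambda|\le2$, uniformly in $\hat q$ and $\rho\in[1/2,1]$. Hence, for small $c$,
\[
|\sigma(\lambda)|\le\rho^{-\deg f}\bigl(1+K(1-\rho)\bigr)\le1+\eps/2\qquad(|\lambda|\le1/\rho).
\]
By \eqref{dioph}, $\Delta=f(\rho^2\lambda)(1+\eps-\sigma)$ and $T_c=(1+\eps)(1-\sigma)/(1+\eps-\sigma)$. Thus $\Delta\ne0$. Finally, $\re\sigma\le1+\eps/2$ means that $|1-\sigma|\le|1+\eps-\sigma|$.
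\end{proof}

The excess gain that agent $i$ can afford is given by its own hitting time, because \eqref{hit} implies
\begin{equation}\label{sg}
(1+1/h_i)(Dh)_i=(1-1/h_i^2)\,h_i\le(1-1/\bar h^2)\,h_i .
\end{equation}

\medskip\noindent\textbf{Step 3: Tuning the gain and the frequencies}

Take $\nu=2J$. The agent computes its hitting time by
\begin{equation}\label{hhat}
\eta=\hat h,\qquad\hat h(k+1)=\hat h(k)-\hat\zeta(k)+1 .
\end{equation}
It uses \eqref{ctrl} with $\eps=1/(2\hat h)$ and $\hat q=\prod_{j=1}^J(1-2\lambda\cos\hat\theta_j+\lambda^2)$. The frequencies are updated by
\begin{equation}\label{fll}
Z_j=\frac{\hat q(\lambda)}{1-\ee^{\ii\hat\theta_j}\lambda}\,v,\qquad
\hat\theta_j(k+1)=\hat\theta_j(k)+\gamma\arg\bigl(\ee^{-\ii\hat\theta_j(k)}Z_j(k-1)^*Z_j(k)\bigr).
\end{equation}
The quotient in \eqref{fll} is a polynomial, and $Z_j(k-1)\in\C^p$ is stored. The gain $\gamma\in(0,1)$ is a smooth function of $\hat h$, $\hat\theta$ and the norms $|Z_j(k-1)|$, chosen in the proof below. The protocol is smooth on the open set where $\hat h>1/2$, the $\hat\theta_j\in(0,\pi)$ are distinct, and the numbers inside $\arg$ have positive real part.

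\begin{theorem}\label{thm2}
Let Assumption \ref{ass1} hold. For a suitable function $\gamma$, the pre-compensator of Lemma \ref{lem-pre} together with \eqref{ctrl}, \eqref{hhat} and \eqref{fll} solves Problem \ref{prob1} on the set of all regular data. The protocol of agent $i$ depends only on $(C_i,A_i,B_i)$ and $J_i$, and its message is one real number.
\end{theorem}

\begin{proof}[The proof of Theorem \ref{thm2}]
For regular data, every frequency $\theta_j$ occurs in $v^\circ$. Its amplitude is $-(\alpha/\beta)(\ee^{-\ii\theta_j})$ times its amplitude in the open-loop error. Hence, if $v=v^\circ$ and $\hat\theta=\theta$, then $Z_j(k)=c_j\ee^{\ii\theta_jk}$ with $c_j\ne0$.

Let $\Pi_i$ be the state with $\chi_i=0$, $\hat\theta_i=\theta_i$, these values of $Z_j$, and $\hat h_i=2$. It is smooth in the data. On any graph, the solution starting there keeps $\chi_i=0$ and $\hat\theta_i=\theta_i$, while $\hat h(k+1)=D\hat h(k)+\mathbf 1\ge\mathbf 1$ converges to $h$. An agent that is alone has $h=2$. This proves (i) and $e_i\equiv0$.

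For stability, first linearize along the solution with $\hat h\equiv h$, and denote variations by $\delta$. Variations of $\eps$, $g$, $m$ and $\gamma$ multiply quantities that vanish on this solution. Thus $\delta\hat h(k+1)=D\,\delta\hat h(k)$ is stable and decoupled from the rest. The error state obeys the frozen system of Step 2, with the additional input
\[
-\eps\sum_j\delta\hat\theta_j(k)\,\Bigl(g\,\frac{\partial\hat q}{\partial\hat\theta_j}\,v^\circ\Bigr)(k)
\]
in \eqref{ctrl-err}. With $\psi_j=\im(Z_j^*\,\delta Z_j)/|c_j|^2$, the update \eqref{fll} becomes
\[
\delta\hat\theta_j(k+1)=(1-\gamma)\,\delta\hat\theta_j(k)+\gamma\bigl(\psi_j(k)-\psi_j(k-1)\bigr),
\]
where $\gamma$ is constant. The $\ell_2$ gain of this filter is $2\gamma/(2-\gamma)\le2\gamma$.

Let $\|\cdot\|$ be the $\ell_2$ norm on an interval $[k_0,k_1]$. Let $O_0$ denote terms bounded by a constant, independent of $k_0$ and $k_1$, times the norm of the linearized network state at $k_0$. By Lemma \ref{lem-gain},
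\begin{align*}
\|\delta e\|&\le(1+\eps)\|\delta\bar e\|+K_1\|\delta\hat\theta\|+O_0,\\
\|\delta\chi\|+\|\delta Z\|+\|\psi\|&\le K_1\bigl(\|\delta\bar e\|+\|\delta\hat\theta\|\bigr)+O_0,\\
\|\delta\hat\theta\|&\le2\gamma\|\psi\|+O_0 .
\end{align*}
Here $K_1\ge1$ does not depend on $\gamma$. For a given agent model it is a locally bounded function of $(h_i,\theta,|c_1|,\dots,|c_J|)$. A partition of unity therefore gives a smooth positive function $\gamma$ of these variables with $4\gamma K_1^2\le\eps$.

With this choice, $\|\delta\hat\theta\|\le4\gamma K_1\|\delta\bar e\|+O_0$. Since $2\eps_i=1/h_i$, we obtain
\[
\|\delta e_i\|\le(1+1/h_i)\sum_{j=1}^Nd_{ij}\|\delta e_j\|+O_0 .
\]
By \eqref{sg}, $\max_i\|\delta e_i\|/h_i\le O_0$. The three inequalities then bound the norm of the whole linearized state by $O_0$. A linear system with bounded coefficients and this uniform $\ell_2$ bound is uniformly exponentially stable \cite{rugh}.

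Along the solution starting from the $\Pi_i$, the linearization differs from this one by terms that tend to zero, so it is uniformly exponentially stable as well. That solution stays in a compact subset of the domain, so the nonlinear remainder is uniformly quadratic. Local exponential stability follows.
\end{proof}

\section{Global scalable synchronization with unknown exosystems}

\subsection{Problem formulation}

We now drop regularity and allow repeated, resonant and unexcited modes.

\begin{assumption}\label{ass2}\
\begin{enumerate}
\item[A2.1] The eigenvalues of all $S_i$ and of $A_r$ lie on the unit circle.
\item[A2.2] The agents know a common integer $\nu\ge1$ with $\deg q_i\le\nu$ and $\deg\alpha_i\le\nu$ for all $i$.
\item[A2.3] The agents know the time index $k$.
\end{enumerate}
\end{assumption}

The bound $\nu$ applies to each agent separately. The network may contain of the order of $N\nu$ different frequencies.

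\begin{problem}\label{prob2}
For the MAS \eqref{agent}, \eqref{zeta}, find finite-dimensional time-varying protocols, that of agent $i$ depending only on $(C_i,A_i,B_i)$ and $\nu$, such that all $e_i(k)$ tend to zero exponentially. This must hold for any $N$, any graph in $\mathbb G^N$, any $S_i,E_i,G_i,A_r,C_r$ satisfying Assumption \ref{ass2}, and any initial conditions.
\end{problem}

\subsection{Protocol design with a common clock}

The pre-compensator and the controller \eqref{ctrl} of Section \ref{design} are kept, and only the tuning changes. A \emph{round} consists of $L=3\nu p+1$ time steps. \emph{Phase} $l\ge1$ consists of $l$ rounds and starts at $k_l=Ll(l-1)/2$. Let $W_l=\{k_l-3\nu,\dots,k_l-1\}$.

\medskip\noindent\textbf{Step 1: Recovering the agent's own error on a past window}

At time $k_l$, agent $i$ stores the values of $\beta_i(\lambda)v_i$ on $W_l$, and the vector $b_i\in\R^L$ formed by the number $1$ followed by the values of $\zeta_i$ on $W_l$. It also has a register $X_i\in\R^L$. The first entry, called $\hat h_i$, is never reset. The others are set to zero at $k_l$. In the $j$th step of each round,
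\begin{equation}\label{jacobi}
\eta_i=X_{i,j},\qquad X_{i,j}\leftarrow X_{i,j}-\hat\zeta_i+b_{i,j}.
\end{equation}
At the end of the phase, the last $L-1$ entries are read as estimates $\hat e_i(k)$ for $k\in W_l$.

\medskip\noindent\textbf{Step 2: Fitting the internal model}

At time $k_{l+1}$, the agent forms $\hat w_i=\alpha_i(\lambda)\hat e_i-\beta_i(\lambda)v_i$ on the last $2\nu$ instants of $W_l$. It selects
\begin{equation}\label{prony}
\hat q_i\in\operatorname*{arg\,min}_{\hat q\in\mathscr P_\nu}\ \max_{k_l-\nu\le k<k_l}\bigl|(\hat q(\lambda)\hat w_i)(k)\bigr|,\qquad
\eps_i=\frac1{\max\{1,2\hat h_i\}} .
\end{equation}
Any minimizer may be used.

\medskip\noindent\textbf{Step 3: Obtaining the overall protocol}

During phase $l+1$, the agent applies \eqref{ctrl} with the parameters \eqref{prony}, followed by the pre-compensator. In phase $1$ it uses any $\hat q_i\in\mathscr P_\nu$ and $\eps_i\in(0,1]$. All registers have arbitrary initial values. Their number depends only on $\nu$ and the agent model.

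\begin{theorem}\label{thm3}
Let Assumptions \ref{ass1} and \ref{ass2} hold. The above protocol, which sends one real number per step, solves Problem \ref{prob2}. More precisely:
\begin{enumerate}
\item[(a)] There are $\bar c_i\in(0,1)$, each depending only on $(C_i,A_i,B_i)$ and $\nu$, such that every solution satisfies
\[
|e_i(k)|+|\chi_i(k)|\le K\bigl(1-\bar c/\bar h\bigr)^k,\qquad\bar c=\min_j\bar c_j .
\]
Here $K$ may depend on the network, the exosystems and the initial conditions.
\item[(b)] Suppose that all $S_i$ and $A_r$ are diagonalizable over $\C$. Let bounded noises $n_i$ and $\hat n_i$ be added to $\zeta_i$ and $\hat\zeta_i$, with $\limsup_k|\hat n_i(k)|<1/2$. Then all states are bounded, and
\[
\limsup_{k\to\infty}|e_i(k)|\le K\limsup_{k\to\infty}\max_j\bigl(|n_j(k)|+|\hat n_j(k)|\bigr).
\]
Here $K$ may depend on the network and the exosystem matrices, but not on the noises or the initial conditions.
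\end{enumerate}
\end{theorem}

\begin{proof}[The proof of Theorem \ref{thm3}]
We treat both parts together, with zero noise in (a). Put $d=\nu-1$ in (a) and $d=0$ in (b).

One round of \eqref{jacobi} performs $X\leftarrow DX+b-\hat n$ in each entry. In particular, $\hat h\leftarrow D\hat h+\mathbf 1-\hat n$, so eventually $h_i/2\le\hat h_i\le3h_i/2$. From now on, $l$ is so large that
\begin{equation}\label{range}
1/(3h_i)\le\eps_i\le1/h_i .
\end{equation}

\emph{The frozen network.} Within a phase, $\chi=(\chi_1,\dots,\chi_N)$ obeys a linear time-invariant system with a matrix $\mathcal A$, driven by the $n_i$ and the $g_i\hat q_iv_i^\circ$. By Lemmas \ref{lem-pre} and \ref{lem-gain} and by \eqref{range}, there is $c_1\in(0,1/4]$ such that all $\rho_i$, and the moduli of all eigenvalues of the individual frozen systems, are at most $1-2c_1/\bar h$. This $c_1$ is a minimum of constants that each depend only on $\nu$ and one agent model.

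Suppose that $\mathcal A$ had an eigenvalue $z$ of larger modulus. Its eigenvector would have an output $e\ne0$ with $e_i=T_{c,i}(1/z)(De)_i$ and $|T_{c,i}(1/z)|\le1+1/h_i$. At an index maximizing $|e_i|/h_i$, this contradicts \eqref{sg}. The parameters range over a compact set, so Cauchy's integral formula gives, uniformly in them,
\begin{equation}\label{frozen}
\|\mathcal A^t\|\le K\mu^t,\qquad\mu=1-c_1/\bar h .
\end{equation}

\emph{The estimation error.} Let $w_i=-\beta_i(\lambda)v_i^\circ$. By \eqref{err} and Lemma \ref{lem-pre}, for large $k$,
\[
\alpha_i(\lambda)e_i-\beta_i(\lambda)v_i=w_i+\phi_i,\qquad \phi_i(k)=\alpha_i(\lambda)\bar C_i\bar A_i^k\tilde x_i(0)=O(\mu^k).
\]
Let $a_l=|\chi(k_l)|$. Let $r_l$ be the largest value of the $|n_i|$, $|\hat n_i|$ and $|\phi_i|$ on $[k_l-3\nu,k_{l+2}]$. Let $\vartheta_l$ be the largest value of the $|\hat w_i-w_i|$ on the last $2\nu$ instants of $W_l$.

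After $l$ rounds, $\hat e=(I-D^l)e$ on $W_l$, up to an error of at most $Kr_l$. The stored values of $\zeta$ are part of $\chi(k_l)$ and $I-D$ is invertible, so $|e|\le K(a_l+r_l)$ on $W_l$. Since $1-1/\bar h\le\mu$,
\begin{equation}\label{est}
\vartheta_l\le K\mu^la_l+Kr_l .
\end{equation}

\emph{The mismatch of the internal model.} The polynomial $q_i(\lambda)(1-\lambda)^{\nu-\deg q_i}$ belongs to $\mathscr P_\nu$ and annihilates $w_i$. The absolute values of the coefficients of any element of $\mathscr P_\nu$ sum to at most $2^\nu$. Hence the minimum in \eqref{prony} is at most $2^\nu\vartheta_l$, and $|\hat q_iw_i|\le2^{\nu+1}\vartheta_l$ at the $\nu$ instants before $k_l$.

The sequence $\hat q_iw_i$ lies in the shift-invariant space $\ker q_i(\lambda)$. Any $\nu$ consecutive values determine an element of this space, and bound its values $t$ steps away up to a factor $K(1+t)^d$. Moreover, $\beta_i$ is coprime to $q_i$, so its inverse on this space is a fixed polynomial in $\lambda$. Therefore $|g_i\hat q_iv_i^\circ|\le Kl^d\vartheta_l$ throughout phase $l+1$. Convergence of $\hat q_i$ is not needed.

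\emph{Conclusion.} Combining this with \eqref{frozen} and \eqref{est} gives
\begin{equation}\label{inphase}
|\chi(k)|\le K\mu^{k-k_{l+1}}a_{l+1}+Kl^d(\mu^la_l+r_l),\qquad k_{l+1}\le k\le k_{l+2}.
\end{equation}
In particular,
\begin{equation}\label{rec}
a_{l+2}\le Kl^d\mu^l(a_{l+1}+a_l)+Kl^dr_l .
\end{equation}
The constants in \eqref{inphase} and \eqref{rec} do not depend on the noises or the initial conditions.

In (a), $r_l=O(\mu^{l(l-1)/2})$. For $\tilde a_l=\mu^{-l^2/5}a_l$, inequality \eqref{rec} gives
\[
\tilde a_{l+2}\le Kl^d\mu^{(l-4)/5}(\tilde a_{l+1}+\tilde a_l)+o(1),
\]
so $\tilde a_l$ is bounded. By \eqref{inphase}, $|\chi(k)|=O(l^d\mu^{l^2/5})$ in phase $l+1$, where $k\le L(l+2)^2/2$. Thus $|\chi(k)|=O(\mu^{k/(3L)})$, which proves (a) with $\bar c=c_1/(3L)$.

In (b), $d=0$ and $K\mu^l\to0$. So \eqref{rec} shows that $a_l$ is bounded and that $\limsup a_l\le K\limsup r_l$. Now \eqref{inphase} gives the stated bound. All states are bounded because $\chi$, the noises and the exosystem states are.
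\end{proof}

\begin{remark}
The minimization in \eqref{prony} is nonconvex, but its size depends only on $\nu$ and $p$. Exponentially unstable agents satisfying A1.3 are covered if they are introspective and can first be stabilized by local observer-based feedback. The exponentially growing disturbances and the leaderless problem that also appear in \cite{source} are not treated here.
\end{remark}

\section{Examples}

\subsection{Known and unknown frequencies}

Let $x_i(k+1)=u_i(k)$ and $y_i=x_i+\re\omega_i$, with a zero reference. If agent $i$ knows its frequency $\theta_i$, it can use the non-collaborative protocol
\[
(1-2\lambda\cos\theta_i+\lambda^2)u_i=-(\cos\theta_i-\lambda)\zeta_i .
\]
The transfer function from $(De)_i$ to $e_i$ is then $\lambda(\cos\theta_i-\lambda)/(1-\lambda\cos\theta_i)$, which is stable and all-pass. By \eqref{sg}, every network in $\mathbb G^N$ synchronizes exponentially.

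If $\theta_i$ is only known to lie in an interval, Theorem \ref{thm1} applies with $H=1$. The need for a message in Problem \ref{prob1} is thus caused by the uncertainty in the frequency alone. In the protocol of Theorem \ref{thm2} one can take $\alpha=1$, $\beta=\lambda$ and $u=v$. Then \eqref{dioph} gives
\[
g=1,\qquad m=2(1-\rho^2)\cos\hat\theta-(1-\rho^4)\lambda .
\]

\subsection{Triple integrators on a directed ring}

The triple integrator of \cite{source} needs no pre-compensator, and has $\alpha=(1-\lambda)^3$ and $\beta=\lambda^3$. On the ring with $d_{i+1,i}=d_{1N}=d_{10}=1/3$, solving \eqref{hit} gives $h_i=3(N+i-1)$. For fixed $\nu\ge3$, Theorem \ref{thm3} gives an asymptotic time constant $O(N)$, even if no two agents share a disturbance frequency.

\section{Conclusion}

Scalable exact regulated output synchronization does not require known frequencies. For smooth time-invariant protocols with exponentially stable steady states, however, learning the frequencies without communication is scale fragile, already for one output and one sinusoid. Under Assumption \ref{ass1}, one scalar message suffices locally for regular data. It suffices globally for all unit-circle exosystems of bounded order when the agents also share a clock. We leave open whether a smooth time-invariant protocol can achieve the global result.

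\section*{Appendices}
\appendix

\section{The proof of Lemma \ref{lem-key}}\label{app-key}

Suppose that all the products have spectral radius at most one for all imaginary $s$. We show that the first-order delay of $T$ at $s=0$ is then, in suitable coordinates, a positive definite matrix. This contradicts \eqref{interp}, which says that $\varphi_0$ passes without delay. We use analytic perturbation theory \cite{kato} and trace arguments that are standard for matrix semigroups \cite{radjavi}.

Work in an eigenbasis of $R$ containing $\varphi_\pm$, and call the two corresponding indices $+$ and $-$. The eigenvalues $z_n$ of $R$ are the $P$th roots of unity. The coordinate projections are $E_n=P^{-1}\sum_{a=0}^{P-1}z_n^{-a}R^a$. A set is \emph{absolutely convex} if it is closed under complex linear combinations whose coefficients have moduli summing to at most one.

\medskip\noindent\textbf{Step 1: A semigroup with bounded spectrum.}
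For $\re s\ge0$, let $\mathscr S(s)$ be the closed absolutely convex hull of all products of $R$ and $\ee^sT(s)$. It is a semigroup containing $I$, $T(s)$ and all $E_n$.

For imaginary $s$, the $P$th power of any such product is a unimodular multiple of a possibly empty product of matrices $R^aT(s)R^{-a}$. So each product has a trace of modulus at most $P$. By the maximum principle in $\lambda=\ee^{-s}$, this remains true for $\re s\ge0$. The bound extends to all of $\mathscr S(s)$. Applying it to powers shows that every element of $\mathscr S(s)$ has spectral radius at most one.

In any semigroup with this property that contains the $E_n$, all elements $X^1,\dots,X^j$ satisfy
\begin{equation}\label{cycle}
\bigl|X^1_{n_1n_2}X^2_{n_2n_3}\cdots X^j_{n_jn_1}\bigr|\le1,
\end{equation}
because the product inside the modulus is an eigenvalue of $E_{n_1}X^1E_{n_2}\cdots X^jE_{n_1}$.

\medskip\noindent\textbf{Step 2: The delay matrix.}
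For small $s$, let $Q(s)$ be the spectral projection of $T(s)$ for the eigenvalues that tend to $1$. It is analytic at $0$. Put
\[
M(s)=(I-T(s))Q(s)/s .
\]
We claim that $Q(s)$ and $M(s)$ belong to $K\mathscr S(s)$ for small real $s>0$, with $K$ independent of $s$. For $Q(s)$, the contour integral of the resolvent and the Cayley--Hamilton theorem express it as a polynomial in $T(s)$ of degree less than $P$ with bounded coefficients.

The eigenvalues of $T(s)$ near $1$ are $1+O(s)$. Otherwise one of them has a Puiseux expansion $1+cs^r+o(|s|^r)$ with $c\ne0$ and rational $r\in(0,1)$, and every determination of $s^r$ gives an eigenvalue. Step 1 forces $\re(cs^r)\le0$ for all determinations when $\re s\ge0$. The determinations sum to zero, so $\re(cs^r)=0$ on a half-plane, which is impossible. Hence the eigenvalues of $M(s)$ are bounded.

For $s>0$, the matrix
\[
Y=\bigl(I+(I-T(s))/s\bigr)^{-1}=\sum_{j\ge0}s(1+s)^{-j-1}T(s)^j
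\]
belongs to $\mathscr S(s)$. On the range of $Q(s)$, of dimension $d$ say, it is the inverse of $I+M(s)$. Multiply the Cayley--Hamilton identity of $I+M(s)$ on that range by $Y^{d-1}$. This writes $Q(s)+M(s)$ as $Q(s)$ times a polynomial in $Y$ of degree less than $d$ with bounded coefficients, and proves the claim.

\medskip\noindent\textbf{Step 3: Passing to the limit.}
The entries of $Q(s)$ and $M(s)$ are meromorphic at $0$. Let $o_{nm}\in\mathbb Z\cup\{\infty\}$ be the smaller of the orders of $Q_{nm}$ and $M_{nm}$ there. By Step 2 and \eqref{cycle}, the sum of the $o_{nm}$ along any cycle is nonnegative. Let $w_m$ be the least sum along a path ending at $m$, including the empty path. Then $o_{nm}+w_n-w_m\ge0$.

Put $\Lambda(s)=\diag(s^{w_n})$. It commutes with $R$, and the limits
\[
Q_0=\lim_{s\to0}\Lambda Q\Lambda^{-1},\qquad M_0=\lim_{s\to0}\Lambda M\Lambda^{-1}
\]
exist. They satisfy $Q_0^2=Q_0$ and $Q_0M_0=M_0Q_0=M_0$.

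By \eqref{interp}, $Q(0)\varphi_\pm=\varphi_\pm$, the columns $M(s)\varphi_\pm$ are analytic at $0$, and $M(s)\varphi_0\to0$. Diagonal conjugation preserves principal minors. Therefore
\begin{equation}\label{minor}
(Q_0)_{++}=(Q_0)_{--}=1,\qquad
\det\begin{pmatrix}(M_0)_{++}&(M_0)_{+-}\\(M_0)_{-+}&(M_0)_{--}\end{pmatrix}=0 .
\end{equation}

If $X\in\mathscr S(s)$ and $t>0$, the exponential series shows that $\exp((t/|s|)(X-I))\in\mathscr S(s)$. Take $X=\ee^sT(s)$ for real $s>0$, and $X=T(s)$ for $s=\pm\ii|s|$. The eigenvalues of $T(0)$ other than $1$ have real part less than $1$. So on the range of $I-Q(s)$ this exponential decays faster than any power of $|s|$, also after conjugation by $\Lambda(s)$. On the range of $Q(s)$ we have $T(s)=I-sM(s)$. As $s\to0$ in the three directions, the conjugated exponentials therefore converge to
\[
U_1(t)=\ee^{t(I-M_0)}Q_0,\qquad U_2(t)=\ee^{-\ii tM_0}Q_0,\qquad U_3(t)=\ee^{\ii tM_0}Q_0 .
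\]
For $j=1,2,3$, let $\mathscr S_j$ be the closed absolutely convex semigroup generated by $R$ and the $U_j(t)$, $t>0$. By continuity, its elements have spectral radius at most one. It contains $Q_0$, and its linear span contains $M_0$.

\medskip\noindent\textbf{Step 4: Making the semigroups bounded.}
Group the indices into the strongly connected components of the graph of nonzero entries of $Q_0$ and $M_0$. In a suitable order of the components, $R$, $Q_0$ and $M_0$ are block triangular. Deleting the off-diagonal blocks preserves sums, products, spectra and principal minors. We may therefore assume that these matrices are block diagonal.

Each $\mathscr S_j$ is now bounded. Indeed, a position $(n,m)$ within a block can be completed to a cycle by nonzero entries of fixed elements of $\mathscr S_j$. Then \eqref{cycle} bounds the entry $X_{nm}$ uniformly over $X\in\mathscr S_j$.

\medskip\noindent\textbf{Step 5: Positivity.}
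Let $\mathcal J=\{n:(Q_0)_{nn}=1\}$, which contains $+$ and $-$. Let $E_{\mathcal J}=\sum_{n\in\mathcal J}E_n$. The diagonal part of $Q_0$ is $\bar Q=P^{-1}\sum_aR^aQ_0R^{-a}$. It lies in each $\mathscr S_j$, so its entries have modulus at most one. The powers of $(I+\bar Q)/2$ converge to $E_{\mathcal J}$, and hence $E_{\mathcal J}\in\mathscr S_j$.

On $\C^{\mathcal J}$, the matrix $E_{\mathcal J}Q_0E_{\mathcal J}$ has bounded powers and trace $|\mathcal J|$. It is therefore the identity there. Let $M_{\mathcal J}$ and $R_{\mathcal J}$ be the principal submatrices of $M_0$ and $R$ on $\mathcal J$. As $n\to\infty$, the matrices $(E_{\mathcal J}U_j(t/n)E_{\mathcal J})^n$ converge on $\C^{\mathcal J}$ to
\[
\ee^{t(I-M_{\mathcal J})},\qquad \ee^{-\ii tM_{\mathcal J}},\qquad \ee^{\ii tM_{\mathcal J}}
\]
for $j=1,2,3$, respectively. These limits, extended by zero, belong to the respective $\mathscr S_j$. So the eigenvalues of $M_{\mathcal J}$ are real and at least $1$.

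The semigroup generated by $R_{\mathcal J}$ and the $\ee^{-\ii tM_{\mathcal J}}$, $t>0$, is bounded because $\mathscr S_2$ is. Its elements have determinants of modulus one. Its closure is thus a compact semigroup of invertible matrices, hence a compact group, and it preserves an inner product.

In this inner product $M_{\mathcal J}$ is self-adjoint, and therefore positive definite. The coordinate vectors are orthogonal, since they are eigenvectors of the unitary matrix $R_{\mathcal J}$ for distinct eigenvalues. Consequently, $M_{\mathcal J}$ is diagonally similar to a positive definite Hermitian matrix, and all its principal minors are positive. This contradicts \eqref{minor}. \qed

\section{The proof of Lemma \ref{lem-pre}}\label{app-pre}

Choose $H_o$ such that $A_o=A-H_oC$ is Schur, and define the stable matrices
\[
U=I-\lambda C(I-\lambda A_o)^{-1}H_o,\qquad V=\lambda C(I-\lambda A_o)^{-1}B .
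\]
The transfer matrix of the agent is $U^{-1}V$, and
\[
U^{-1}=I+\lambda C(I-\lambda A)^{-1}H_o,\qquad\det U=\frac{\det(I-\lambda A)}{\det(I-\lambda A_o)} .
\]
Output injection preserves A1.3, so $V$ has rank $p$ on the unit circle. Hence
\[
V^\dagger(\lambda)=V(1/\lambda)^{\mathsf T}\bigl(V(\lambda)V(1/\lambda)^{\mathsf T}\bigr)^{-1}
\]
is a real rational right inverse of $V$ with no pole on the circle. Choose a real polynomial $\beta$, with $\beta(0)=0$ and all zeros in $|\lambda|<1$, such that $\beta V^\dagger$ is stable.

The pre-compensator is a minimal realization of $U/\alpha$ followed by a minimal realization of $\beta V^\dagger$. The cascade has transfer matrix $U^{-1}V\,\beta V^\dagger\,U/\alpha=(\beta/\alpha)I_p$.

By A1.1, $\alpha U^{-1}$ is stable, so $U/\alpha$ has no zero in $|\lambda|\le1$. Its poles there, with their McMillan multiplicities, are thus those of $\det U/\alpha^p$, namely the zeros of $\alpha^{p-1}$. Adding the modes of $A$, we find that $\det(I-\lambda\bar A)$ is $\alpha^p$ times a polynomial with no zero in $|\lambda|\le1$.

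The determinant of the Rosenbrock matrix is $\det(zI-\bar A)\,(\beta/\alpha)^p$, with $\lambda=1/z$. It therefore does not vanish on the unit circle. In particular, the unit-circle modes of $\bar A$ are controllable and observable. They form a minimal realization of the unit-circle part of $(\beta/\alpha)I_p$. So this part of $\bar A$ is similar to $p$ copies of a matrix with reversed characteristic polynomial $\alpha$, and $\alpha(\lambda)$ annihilates these modes. \qed

\end{document}
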